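\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Zopt}{\mathcal{Z}_{\mathrm{opt}}}
\newcommand{\Zsub}{\mathcal{Z}_{\mathrm{sub}}}
\newcommand{\gapmin}{\Delta_{\min}}
\newcommand{\cVarmax}{\mathtt{Var}_{\max}^{\mathrm{c}}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\reg}{\mathrm{reg}}

\title{A Short Proof of the Gap-Dependent Variance-Aware\\ Regret Bound for Tabular MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

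\begin{document}
\maketitle

\begin{abstract}
\citet{chen2025} bounded the regret of the Monotonic Value Propagation (MVP) algorithm in terms of the suboptimality gaps and the maximum conditional total variance $\cVarmax$. We give a short, self-contained proof of their theorem, for the same algorithm with the same parameters. The proof yields the stronger bound
\[
O\left(\left(\sum_{\Delta(z)>0}\frac{v(z)}{\Delta(z)}+\sum_{\Delta(z)=0}\frac{W}{\gapmin}+S^2AH^3\log\frac{SH\iota}{\gapmin}+S^2AH^3\log H\right)\iota\right)
\]
for $S$ states, $A$ actions, horizon $H$ and $K$ episodes, where $\iota=\log(SAHK/\delta)$. Here $z$ runs over step--state--action triples, $\Delta(z)$ is the gap, $v(z)$ is the one-step variance, and $W$ is the largest expected total variance from a state onward. These satisfy $v(z)\le W\le H^2\wedge\cVarmax$. The argument consists of a one-step error inequality, a telescoping sum that starts at the first suboptimal action, and a sum over visits. The only result it quotes is Bernstein's inequality for i.i.d.\ variables.
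\end{abstract}

\section{Introduction}\label{sec:intro}

In episodic reinforcement learning, an agent plays $K$ episodes of length $H$ in an unknown Markov decision process (MDP) with $S$ states and $A$ actions. Its regret is the expected reward it loses relative to an optimal policy. In the worst case regret grows like $\sqrt K$, but two features of an instance can make it much smaller. Gaps between optimal and suboptimal actions give regret logarithmic in $K$ \citep{simchowitz2019}, and low variance makes values easier to estimate \citep{zanette2019,zhou2023}.

\citet{chen2025} showed that the MVP algorithm \citep{zhang2021,zhang2024} benefits from both. Up to logarithmic factors, their main theorem bounds its regret by
\begin{equation}\label{eq:informal}
\sum_{z\in\Zsub}\frac{H^2\wedge\cVarmax}{\Delta(z)}+\frac{(H^2\wedge\cVarmax)|\Zopt|}{\gapmin}+SAH^4(S\vee H),
\end{equation}
where $\Zsub$ and $\Zopt$ are the sets of suboptimal and optimal triples.

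Their proof uses twenty lemmas. It builds auxiliary value functions from clipped Bellman errors, or \emph{surpluses}. It bounds each surplus by a local term plus an expectation over all later steps, and distributes the clipping over these terms. The resulting regret bound still contains the random visit counts. To control those, the proof forms a variance-weighted sum of gaps, proves a concentration inequality for weighted visit probabilities, and solves a quadratic inequality obtained from Cauchy--Schwarz. This leads us to ask:
\begin{center}
\textbf{\emph{Can \eqref{eq:informal} be read off from an inequality about a single episode?}}
\end{center}

\paragraph{Our contributions.}
We show that it can. We assign to each triple $z$ an explicit deterministic price $f_z(n)$ for visiting it after $n$ earlier visits. The regret of an episode is at most the expected price of its trajectory, and $\sum_z\sum_{n\ge0}f_z(n)$ is the desired bound.

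This proves the theorem of \citet{chen2025} in full, including its logarithmic factors (Corollary~\ref{cor:source}). It also sharpens each term (Theorem~\ref{thm:main} and Table~\ref{tab:comparison}).

\paragraph{Technical novelty.}
The simplification comes from combining three known ideas.
\begin{enumerate}
\item We use the recursion for $Q^k-Q^*$ with a factor $1+O(1/H)$, due to \citet{azar2017}, in place of surpluses. Its error term depends only on the current triple and its visit count. There are thus no terms from later steps to estimate or clip. The same calculation proves optimism.
\item We count errors only from the first suboptimal action of an episode, and discount each by the local gap. This idea is Proposition~3.3 of \citet{dann2021}, which is stated for surpluses. For the recursion above it takes one telescoping sum. It makes the auxiliary value functions and the whole weighted-sum argument unnecessary.
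\item We add the variance-proportional threshold that \citet{chen2025} designed for optimal actions. Inside the stopped sum, it treats optimal and suboptimal triples together.
\end{enumerate}
Because the prices are deterministic, one scalar supermartingale then replaces all concentration arguments for visit counts. The complete proof is Bernstein's inequality, four short lemmas and a summation.

\paragraph{Paper overview.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the algorithm and the results, and outlines the argument. Appendices~\ref{app:tech} and~\ref{app:proof} contain the full proof.

\section{Related works}\label{sec:related}

\paragraph{Gap-dependent regrets.}
Clipping was introduced by \citet{simchowitz2019} to analyze StrongEuler. The closest method to ours is that of \citet{dann2021}. They allow any clipping thresholds whose expected sum, from the first positive gap onward, is at most half the regret of the episode. Their bound for StrongEuler already charges a suboptimal triple at most $v(z)/\Delta(z)$, up to logarithms, so this form of the first term is due to them. They use \emph{return gaps}, which can be much larger than $\gapmin$, but their general estimate for an optimal triple is $Hv(z)/\gapmin$. For model-free algorithms, bounds in terms of individual gaps appear in \citet{xu2021}, \citet{zhang2025q} and \citet{zhang2026}, with larger powers of $H$.

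\paragraph{Variance-dependent regrets.}
\citet{zanette2019} bound regret through the largest one-step variance, while \citet{zhou2023} and \citet{zhang2024} use total variances along trajectories. The quantity $\cVarmax$ comes from \citet{chen2025}. More recently, \citet{chen2026} obtained a gap-dependent bound with numerators $H^2\wedge\cVarmax$ for MVP with contextual action sets. \citet{li2026} give variance-aware gap-dependent bounds for different algorithms, which also tolerate adversarial losses.

\paragraph{Tools from minimax analyses.}
The optimism of MVP is usually derived from a monotonicity property of its update \citep{zhang2021}. We obtain it from the triangle inequality for standard deviations, a device also used by \citet{zanette2019} and \citet{simchowitz2019}. Our estimate for empirical standard deviations is a version of Theorem~10 of \citet{maurer2009}. The bound $W\le H^2$ is a form of the law of total variance and also appears in \citet{chen2025}. The exponential supermartingale in the last step is standard. We include proofs of all of these.

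\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
 & \citet{chen2025} & Theorem~\ref{thm:main}\\
\midrule
Coefficient of $1/\Delta(z)$, $z\in\Zsub$ & $(H^2\log(HK/\delta))\wedge\cVarmax$ & $v(z)$\\
Coefficient of $|\Zopt|/\gapmin$ & $H^2\wedge\cVarmax$ & $W$\\
Remaining terms, up to logarithms & $S^2AH^4+SAH^5$ & $S^2AH^3$\\
\bottomrule
\end{tabular}
\caption{The two regret bounds for MVP, without constants and the common factor $\iota$. By Lemma~\ref{lem:variance}, $v(z)\le W\le H^2\wedge\cVarmax$.}
\label{tab:comparison}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $x_+=x\vee0$. For a distribution $P$ on states, $PV=\sum_sP(s)V(s)$. Logarithms are natural, and $O(\cdot)$ hides only universal constants.

\paragraph{Finite-horizon MDPs.}
The model is that of \citet{chen2025}. An episode starts at $s_1\sim\mu$. At step $h\in\{1,\dots,H\}$ the agent chooses an action $a_h$, and we put $z_h=(h,s_h,a_h)$. A reward $r'_h\sim R_{z_h}$ and a state $s_{h+1}\sim P_{z_h}$ are then drawn independently. The mean of $R_z$ is $r(z)$.

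\begin{assumption}[Bounded total reward]\label{asp:reward}
Rewards are nonnegative, and every possible trajectory has $\sum_{h=1}^Hr'_h\le H$.
\end{assumption}

Pairs $(h,s)$ that no policy reaches affect neither the play nor the regret, so we discard them. This can only decrease the bounds below. Let $\cZ$ be the set of remaining triples $(h,s,a)$, so that $|\cZ|\le SAH$.

\paragraph{Policies, values and regret.}
Policies are deterministic and Markov. The symbol $\E^\pi$ denotes expectation over an episode played with $\pi$, and $\E^\pi_{h,s}$ is the same for play started from $s$ at step $h$. The optimal values satisfy $V^*_{H+1}=0$ and, for $z=(h,s,a)$,
\[
Q^*(z)=r(z)+P_zV^*_{h+1},\qquad V_h^*(s)=\max_aQ^*(h,s,a).
\]
They lie in $[0,H]$ by Assumption~\ref{asp:reward}. If $\pi^k$ is the policy of episode $k$, then
\[
\Regret(K)=\sum_{k=1}^K\reg_k,\qquad \reg_k=\E^{\pi^k}\Big[V_1^*(s_1)-\sum_{h=1}^Hr'_h\Big].
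\]

\paragraph{Gap quantities.}
The gap of $z=(h,s,a)$ is $\Delta(z)=V_h^*(s)-Q^*(z)$. The triples with positive gap form $\Zsub$, and the others form $\Zopt$. Since $\Delta(z_h)$ is the conditional mean of $V^*_h(s_h)-r'_h-V^*_{h+1}(s_{h+1})$, telescoping gives
\begin{equation}\label{eq:gapsum}
\reg_k=\E^{\pi^k}\sum_{h=1}^H\Delta(z_h).
\end{equation}
In particular the regret vanishes if $\Zsub$ is empty. We exclude that case and set $\gapmin=\min_{z\in\Zsub}\Delta(z)\in(0,H]$.

\paragraph{Variance quantities.}
The one-step variance of $z=(h,s,a)$, written $\mathtt{Var}^*_h(s,a)$ by \citet{chen2025}, is
\[
v(z)=\mathbb V[r'+V^*_{h+1}(s')]=\mathbb V[r']+\mathbb V[V^*_{h+1}(s')],\qquad r'\sim R_z,\ s'\sim P_z.
\]

\begin{definition}[Conditional and future total variance]
\[
\cVarmax=\max_{\pi,h,s}\E^\pi\Big[\sum_{t=1}^Hv(z_t)\,\Big|\,s_h=s\Big],
\qquad
W=\max_{\pi,h,s}\E^\pi_{h,s}\sum_{t=h}^Hv(z_t).
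\]
The first maximum is over those $(\pi,h,s)$ for which the condition has positive probability.
\end{definition}

Thus $\cVarmax$ counts variance both before and after the visit to $(h,s)$, whereas $W$ counts it only from the visit onward. If $W=0$, then $v\equiv0$ and we read $v(z)/W$ as $0$.

\section{Main Results}\label{sec:main}

\subsection{Algorithm Overview: MVP}

Algorithm~\ref{alg:mvp} is the version of MVP analyzed by \citet{chen2025}, with their constants $c_1=c_2=2$, $c_3=10$ and $\iota=\log(SAHK/\delta)$.

Let $n=n^k(z)$ be the number of visits to $z$ before episode $k$. From these visits, let $\hat r$ and $\hat\sigma_r$ be the empirical mean and standard deviation of the reward, and let $\hat P$ be the empirical distribution of the next state. Let $\hat\sigma(V)$ be the standard deviation of $V$ under $\hat P$. Empirical variances are normalized by $n$, and all empirical quantities are $0$ when $n=0$. The optimistic update is
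\[
T_z^k(V)=\hat r+\hat PV+2\big(\hat\sigma_r+\hat\sigma(V)\big)\sqrt{\frac{\iota}{n\vee1}}+\frac{10H\iota}{n\vee1}.
\]

\begin{algorithm}[ht]
\caption{Monotonic Value Propagation (MVP)}\label{alg:mvp}
\begin{algorithmic}[1]
\STATE Play any policy $\pi^1$ in episode $1$.
\FOR{$k=2,\dots,K$}
\STATE Set $V^k_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE Set $Q^k(z)=H\wedge T^k_z(V^k_{h+1})$ for every $z=(h,s,a)$.
\STATE Set $V^k_h(s)=\max_aQ^k(h,s,a)$ for every $s$, and let $\pi^k_h(s)$ be a maximizer.
\ENDFOR
\STATE Play $\pi^k$, visiting the triples $z^k_1,\dots,z^k_H$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Gap-dependent Upper Bound}

\begin{theorem}[Gap-dependent upper bound]\label{thm:main}
Let Assumption~\ref{asp:reward} hold, and let $K\ge1$ and $0<\delta<1/10$. With probability at least $1-10\delta$, Algorithm~\ref{alg:mvp} satisfies
\[
\Regret(K)\le45000\,\iota\left(\sum_{z\in\Zsub}\frac{v(z)}{\Delta(z)}+\frac{W|\Zopt|}{\gapmin}\right)+2000\,S^2AH^3\iota\log\frac{750SH^3\iota}{\gapmin}.
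\]
\end{theorem}

The next statement is the formal version of the main theorem of \citet[Appendix~B]{chen2025}. It is vacuous for $\delta\ge1/20$.

\begin{corollary}\label{cor:source}
Let Assumption~\ref{asp:reward} hold, and let $K\ge1$ and $\delta>0$. With probability at least $1-20\delta$, the regret of Algorithm~\ref{alg:mvp} is
\[
O\Bigg(\sum_{z\in\Zsub}\frac{\big((H^2\log\frac{HK}{\delta})\wedge\cVarmax\big)\iota}{\Delta(z)}
+\frac{|\Zopt|(H^2\wedge\cVarmax)\iota}{\gapmin}
+S^2AH^4\iota\log\frac{SAH\iota}{\gapmin}+SAH^5\iota\Bigg).
\]
\end{corollary}

\begin{remark}
\citet{chen2025} also give a separate lower bound, which we do not revisit. Theorem~\ref{thm:main} is consistent with it: in their hard instances, every suboptimal triple has $v(z)=\Theta(\cVarmax)$.
\end{remark}

\subsection{Proof Sketch}

\paragraph{One step.}
Put $\rho=(1+1/H)^2$, $\beta_z(0)=H$, and
\begin{equation}\label{eq:beta}
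\beta_z(n)=H\wedge\left(5\sqrt{\frac{v(z)\iota}{n}}+\frac{25SH^2\iota}{n}\right)\qquad(n\ge1).
\end{equation}
Comparing the update at $V^k_{h+1}$ with the update at $V^*_{h+1}$ shows that (Lemma~\ref{lem:step})
\[
0\le Q^k(z)-Q^*(z)\le\beta_z(n^k(z))+\rho P_z(V^k_{h+1}-V^*_{h+1}).
\]

\paragraph{One episode.}
Start at the first suboptimal action of the episode. From there, the inequality above telescopes, so the expected sum of $\beta$ is at least $e^{-2}\reg_k$. A suboptimal action occurs with probability at most $\reg_k/\gapmin$. It is followed by at most $H$ steps, whose expected total variance is at most $W$. Over these steps, each of the three terms of
\begin{equation}\label{eq:eps}
\varepsilon(z)=\Delta(z)+\frac{\gapmin v(z)}{W}+\frac{\gapmin}{H}
\end{equation}
therefore has expected sum at most $\reg_k$. Writing $\reg_k=4\reg_k-3\reg_k$, we find that $\reg_k$ is at most the expected sum of the prices (Lemma~\ref{lem:episode})
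\begin{equation}\label{eq:price}
f_z(n)=\big(30\beta_z(n)-\varepsilon(z)\big)_+.
\end{equation}

\paragraph{End of proof.}
Each price $f_z(n)$ is paid at most once during the run. The total paid is thus at most $\sum_z\sum_{n\ge0}f_z(n)$, which is an elementary sum.

\section{Conclusion}

The gap-dependent variance-aware bound for MVP follows from a one-step recursion, summed from the first suboptimal action. This route also shows that the variance accumulated before reaching a state is not needed in the upper bound. After Lemma~\ref{lem:step}, the proof uses only that the policy is greedy, so it applies to any greedy algorithm satisfying that lemma. We have not optimized the constants, and we do not determine the optimal form of the $|\Zopt|/\gapmin$ term or of the $S^2AH^3$ term.

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2017)]{azar2017}
M.~G. Azar, I.~Osband, and R.~Munos.
Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

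\bibitem[Chen et~al.(2025)]{chen2025}
S.~Chen, R.~Zhou, Z.~Zhang, M.~Fazel, and S.~S. Du.
Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.

\bibitem[Chen and Zhang(2026)]{chen2026}
Z.~Chen and Z.~Zhang.
Tighter regret bounds for contextual action-set reinforcement learning. arXiv:2605.15692, 2026.

\bibitem[Dann et~al.(2021)]{dann2021}
C.~Dann, T.~V. Marinov, M.~Mohri, and J.~Zimmert.
Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. In \emph{NeurIPS}, 2021. arXiv:2107.01264.

\bibitem[Li et~al.(2026)]{li2026}
M.~Li, T.~Tsuchiya, and K.~Yamanishi.
Data- and variance-dependent regret bounds for online tabular MDPs. arXiv:2602.01903, 2026.

\bibitem[Maurer and Pontil(2009)]{maurer2009}
A.~Maurer and M.~Pontil.
Empirical Bernstein bounds and sample variance penalization. In \emph{COLT}, 2009.

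\bibitem[Simchowitz and Jamieson(2019)]{simchowitz2019}
M.~Simchowitz and K.~Jamieson.
Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{NeurIPS}, 2019.

\bibitem[Xu et~al.(2021)]{xu2021}
H.~Xu, T.~Ma, and S.~S. Du.
Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. In \emph{COLT}, 2021.

\bibitem[Zanette and Brunskill(2019)]{zanette2019}
A.~Zanette and E.~Brunskill.
Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. In \emph{ICML}, 2019.

\bibitem[Zhang et~al.(2026)]{zhang2026}
H.~Zhang, L.~Xue, and Z.~Zheng.
Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752, 2026.

\bibitem[Zhang et~al.(2025)]{zhang2025q}
H.~Zhang, Z.~Zheng, and L.~Xue.
Q-learning with fine-grained gap-dependent regret. arXiv:2510.06647, 2025.

\bibitem[Zhang et~al.(2024)]{zhang2024}
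Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du.
Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024.

\bibitem[Zhang et~al.(2021)]{zhang2021}
Z.~Zhang, X.~Ji, and S.~S. Du.
Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In \emph{COLT}, 2021.

\bibitem[Zhou et~al.(2023)]{zhou2023}
R.~Zhou, Z.~Zhang, and S.~S. Du.
Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. In \emph{ICML}, 2023.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:tech}

Throughout the appendices $\delta<1/10$, and hence $\iota>2$.

\begin{lemma}[Bernstein's inequality; Theorem~3 of \citealp{maurer2009}, rescaled]\label{lem:bernstein}
Let $\hat m$ be the average of $n$ i.i.d.\ variables in $[0,b]$ with mean $m$ and variance $\sigma^2$. For $t>0$ and either choice of sign, with probability at least $1-e^{-t}$,
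\[
\pm(\hat m-m)\le\sigma\sqrt{\frac{2t}{n}}+\frac{bt}{3n}.
\]
\end{lemma}

\subsection{Model errors}

For each $z$, draw $K$ independent pairs $(r',s')\sim R_z\otimes P_z$ in advance, and use the $j$th pair at the $j$th visit to $z$. This does not change the law of the interaction.

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-9\delta$, the following holds for every $z=(h,s,a)$ and every integer $n\in[10\iota,K]$. Put $x=\iota/n$, and compute empirical quantities from the first $n$ pairs of $z$.
\begin{enumerate}
\item[(a)] Let $Y$ be $r'$ or $V^*_{h+1}(s')$. Its mean $m$, its standard deviation $\sigma$, and their empirical versions satisfy
\[
|\hat m-m|\le\sigma\sqrt{2x}+Hx/3,\qquad|\hat\sigma-\sigma|\le2H\sqrt x.
\]
\item[(b)] For every state $s'$, we have $\hat P(s')\le(1+1/H)P_z(s')+2Hx$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:bernstein} with $t=\iota$ and both signs to $Y$ and to $(Y-m)^2$. The first application is the bound on $|\hat m-m|$. Since $\sigma\le H/2$ and $x\le1/10$, it implies $(\hat m-m)^2\le\frac23H^2x$. The variable $(Y-m)^2\in[0,H^2]$ has mean $\sigma^2$, variance at most $H^2\sigma^2$, and empirical mean $\hat\sigma^2+(\hat m-m)^2$. The second application therefore gives
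\[
|\hat\sigma^2-\sigma^2|\le H\sigma\sqrt{2x}+H^2x/3+(\hat m-m)^2\le H\sigma\sqrt{2x}+H^2x.
\]
If $\hat\sigma+\sigma\le2H\sqrt x$, the bound on $|\hat\sigma-\sigma|$ is immediate. Otherwise, dividing by $\hat\sigma+\sigma$ gives $|\hat\sigma-\sigma|\le(\sqrt2+\frac12)H\sqrt x\le2H\sqrt x$.

For (b), apply Lemma~\ref{lem:bernstein} with $t=2\iota$ to the indicator of $s'$:
\[
\hat P(s')-P_z(s')\le2\sqrt{P_z(s')x}+2x/3\le P_z(s')/H+2Hx.
\]
The total failure probability is at most $SAHK(8e^{-\iota}+Se^{-2\iota})\le9\delta$.
\end{proof}

\subsection{Variance bounds}

The next lemma is needed only to pass from Theorem~\ref{thm:main} to Corollary~\ref{cor:source}.

\begin{lemma}\label{lem:variance}
For every $z\in\cZ$, we have $v(z)\le W\le H^2\wedge\cVarmax$.
\end{lemma}

\begin{proof}
For $z=(h,s,a)$, any policy with $\pi_h(s)=a$ shows that $v(z)\le W$.

Let $(\pi,h,s)$ attain $W$. After changing $\pi$ before step $h$, we may assume that it reaches $(h,s)$ with positive probability. The Markov property and $v\ge0$ then give $W\le\cVarmax$.

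Now run $\pi$ from $(h,s)$, and set $U_t=H-\sum_{j=h}^{t-1}r'_j-V_t^*(s_t)$ for $h\le t\le H+1$. Assumption~\ref{asp:reward}, applied to trajectories that continue optimally from step $t$, shows that $U_t\in[0,H]$. Given the history up to $s_t$, the variable $U_{t+1}$ has mean $U_t+\Delta(z_t)\ge U_t\ge0$ and variance $v(z_t)$. Hence $\E\,v(z_t)\le\E U_{t+1}^2-\E U_t^2$. Summing over $t$ gives $W\le H^2$.
\end{proof}

\section{Proof of main theorem}\label{app:proof}

Recall that $\rho=(1+1/H)^2$, and that $\beta_z$, $\varepsilon$ and $f_z$ are defined in \eqref{eq:beta}--\eqref{eq:price}.

\subsection{Estimating one step}

\begin{lemma}\label{lem:step}
On the event of Lemma~\ref{lem:good}, for all $2\le k\le K$ and $z=(h,s,a)\in\cZ$,
\[
0\le Q^k(z)-Q^*(z)\le\beta_z(n^k(z))+\rho P_z(V^k_{h+1}-V^*_{h+1}).
\]
\end{lemma}

\begin{proof}
We use backward induction on $h$. The function $D=V^k_{h+1}-V^*_{h+1}$ takes values in $[0,H]$: it is zero for $h=H$, and for $h<H$ this follows from the induction hypothesis and $V^k_{h+1}\le H$. Write $n=n^k(z)$ and $T=T^k_z$. If $n<10\iota$, then $Q^k(z)=H=\beta_z(n)$ and both inequalities hold. So assume $n\ge10\iota$, and put $x=\iota/n$.

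First evaluate $T$ at $V^*_{h+1}$. By Lemma~\ref{lem:good}(a), each of $r'$ and $V^*_{h+1}(s')$ satisfies
\[
-\tfrac{13}{3}Hx\le\hat m+2\hat\sigma\sqrt x-m\le(2+\sqrt2)\sigma\sqrt x+\tfrac{13}{3}Hx.
\]
Their means add up to $Q^*(z)$, and their standard deviations add up to at most $\sqrt{2v(z)}$. Adding the two estimates and the term $10Hx$, we get
\begin{equation}\label{eq:atstar}
Hx\le T(V^*_{h+1})-Q^*(z)\le5\sqrt{v(z)x}+19Hx.
\end{equation}

Next move from $V^*_{h+1}$ to $V^k_{h+1}$. The map $\hat\sigma(\cdot)$ is a seminorm, and $\hat\sigma(D)^2\le\hat P(D^2)\le H\hat PD$. Hence
\begin{equation}\label{eq:perturb}
\big|T(V^k_{h+1})-T(V^*_{h+1})-\hat PD\big|\le2\sqrt{Hx\,\hat PD}.
\end{equation}

The right side of \eqref{eq:perturb} is at most $\hat PD+Hx$. With \eqref{eq:atstar}, this gives $T(V^k_{h+1})\ge Q^*(z)$. Since also $H\ge Q^*(z)$, the lower bound follows.

The right side of \eqref{eq:perturb} is also at most $\hat PD/H+H^2x$. Lemma~\ref{lem:good}(b) gives $\hat PD\le(1+1/H)P_zD+2SH^2x$. Therefore
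\begin{align*}
Q^k(z)-Q^*(z)&\le5\sqrt{v(z)x}+19Hx+H^2x+(1+1/H)\hat PD\\
&\le5\sqrt{v(z)x}+25SH^2x+\rho P_zD.
\end{align*}
Together with $Q^k(z)-Q^*(z)\le H\le H+\rho P_zD$, this is the upper bound.
\end{proof}

\subsection{Bounding the regret of one episode}

\begin{lemma}\label{lem:episode}
On the event of Lemma~\ref{lem:good}, for all $2\le k\le K$,
\[
\reg_k\le\E^{\pi^k}\sum_{h=1}^Hf_{z_h}(n^k(z_h)).
\]
The expectation is over a fresh trajectory, with $\pi^k$ and $n^k$ held fixed.
\end{lemma}

\begin{proof}
Write $\E=\E^{\pi^k}$, $\beta_h=\beta_{z_h}(n^k(z_h))$ and $d_h=V^k_h(s_h)-V^*_h(s_h)$. Then $d_{H+1}=0$, and $d_h\ge0$ by Lemma~\ref{lem:step}. Let $\tau$ be the first step with $\Delta(z_\tau)>0$, with $\tau=\infty$ if there is none, and let $I_h=\mathbf 1\{\tau\le h\}$. Gaps vanish before $\tau$, so \eqref{eq:gapsum} becomes
\begin{equation}\label{eq:stopped}
\reg_k=\E\sum_{h=1}^HI_h\Delta(z_h).
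\end{equation}

Since $\pi^k$ is greedy, $Q^k(z_h)-Q^*(z_h)=d_h+\Delta(z_h)$. Multiply the upper bound of Lemma~\ref{lem:step} by $I_h$, which is determined by $s_1,\dots,s_h$, and take expectations. Using $I_hd_{h+1}\le I_{h+1}d_{h+1}$, we obtain
\[
\E[I_h\Delta(z_h)]\le\E[I_h\beta_h]+\rho\,\E[I_{h+1}d_{h+1}]-\E[I_hd_h].
\]
Multiply by $\rho^{h-1}\in[1,e^2]$ and sum over $h$. The terms containing $d$ telescope to $-\E[I_1d_1]\le0$, so
\begin{equation}\label{eq:errors}
\reg_k\le e^2\,\E\sum_{h=1}^HI_h\beta_h.
\end{equation}

Let $p$ be the probability that $\tau\le H$. Then
\[
\gapmin p\le\reg_k,\qquad\E\sum_{h=1}^HI_hv(z_h)\le Wp,\qquad\E\sum_{h=1}^HI_h\le Hp.
\]
The first inequality follows from \eqref{eq:stopped}. For the second, condition on $\{\tau=h,\ s_h=s\}$. This event is determined by $s_1,\dots,s_h$, so the Markov property bounds the conditional mean of $\sum_{t\ge h}v(z_t)$ by $W$. The third holds because $I_h\le I_H$. By \eqref{eq:eps} and \eqref{eq:stopped}, it follows that
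\begin{equation}\label{eq:budget}
\E\sum_{h=1}^HI_h\varepsilon(z_h)\le\reg_k+2\gapmin p\le3\reg_k.
\end{equation}
Since $4e^2<30$, inequalities \eqref{eq:errors} and \eqref{eq:budget} give
\[
\reg_k=4\reg_k-3\reg_k\le\E\sum_{h=1}^HI_h\big(30\beta_h-\varepsilon(z_h)\big)\le\E\sum_{h=1}^Hf_{z_h}(n^k(z_h)).\qedhere
\]
\end{proof}

\subsection{Final calculations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge2$, let $X_k=\sum_hf_{z_h^k}(n^k(z_h^k))$ be the price paid in episode $k$. It lies in $[0,B]$, where $B=30H^2$. Let $\cF_k$ be generated by the history before episode $k$, including the choice of $\pi^k$. Then $\bar X_k=\E[X_k\mid\cF_k]$ is the right side in Lemma~\ref{lem:episode}. These definitions do not involve the good event.

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\E[e^{-X_k/B}\mid\cF_k]\le e^{-\bar X_k/(2B)}$. Iterating gives $\E\exp\big(\sum_{k=2}^K(\bar X_k-2X_k)/(2B)\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,
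\[
\sum_{k=2}^K\bar X_k\le2\sum_{k=2}^KX_k+2B\log(1/\delta).
\]
Each visit to $z$ increases its count, so each pair $(z,n)$ contributes at most once to $\sum_kX_k$. Also $\reg_1\le H$. By Lemmas~\ref{lem:good} and~\ref{lem:episode}, with probability at least $1-10\delta$,
\begin{equation}\label{eq:total}
\Regret(K)\le61H^2\iota+2\sum_{z\in\cZ}\sum_{n\ge0}f_z(n).
\end{equation}

It remains to add up the prices. Fix $z$, and put
\[
\alpha=150\sqrt{v(z)\iota},\qquad\gamma=750SH^2\iota,\qquad g=\Delta(z)+\frac{\gapmin v(z)}{W},\qquad L=\log\frac{\gamma H}{\gapmin}.
\]
Note that $L>6$, because $\gapmin\le H$. We have $f_z(0)\le30H$ and, for $n\ge1$,
\[
f_z(n)\le\Big(\frac{\alpha}{\sqrt n}-g\Big)_++\Big(\frac{\gamma}{n}-\frac{\gapmin}{H}\Big)_+.
\]
The second term vanishes for $n>\gamma H/\gapmin$, so its sum over $n\ge1$ is at most $\gamma(1+L)$. The first term is zero if $v(z)=0$. Otherwise $g>0$, and its sum over $n\ge1$ is at most
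\[
\int_0^{\alpha^2/g^2}\Big(\frac{\alpha}{\sqrt u}-g\Big)\,du=\frac{\alpha^2}{g}\le22500\,\iota\cdot
\begin{cases}
v(z)/\Delta(z),&z\in\Zsub,\\
W/\gapmin,&z\in\Zopt.
\end{cases}
\]
Inserted into \eqref{eq:total}, these contributions give the first term of the theorem. Since $30H+\gamma(1+L)\le900SH^2\iota L$, everything else adds up to at most
\[
61H^2\iota+2SAH\cdot900SH^2\iota L\le2000S^2AH^3\iota L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
We may assume $\delta<1/20$, so that $\log(HK/\delta)\ge1$. By Lemma~\ref{lem:variance}, the $\Zsub$ and $\Zopt$ terms of Theorem~\ref{thm:main} are at most a constant times those of the corollary. For the last term, let $\ell=\log(SAH\iota/\gapmin)$. Since $\gapmin\le H$ and $\iota>2$, we have $\ell\ge\log2$. Therefore
\[
L\le\ell+\log(750H^2)\le\ell+7H\le12H\ell,
\]
and $S^2AH^3\iota L\le12S^2AH^4\iota\ell$.
\end{proof}

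\end{document}
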